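# However I Act: Which JEPA Objectives Learn Causal States under Every Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint-embedding predictive architecture (JEPA) combines a prediction loss with a regularizer against collapse. Existing identifiability theorems fix such a pair and find data on which it recovers the latent state. This work asks the converse: which pairs recover the causal state whatever policy collected the data? We allow any coordinate-separable loss and any regularizer of the marginal laws of embeddings and predictions, with no smoothness or continuity assumption. First, component-wise recovery under a single generic goal-reaching policy forces the loss, at the optimum, to be the true negative log-likelihood, up to a temperature and terms that do not couple state and action. Second, recovery across policies forces the optimal value to be a strictly decreasing function of Shannon's predictive information. Third, for likelihood predictors in action-modulated Gaussian environments, we classify all regularizers of the embedding law. Recovery holds under every sufficiently variable policy if and only if the regularizer is the negative entropy, with weight exactly one, plus a penalty that can be minimized by reparametrizing each coordinate separately. Thus the ways of preventing collapse are not interchangeable.

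## 1 Introduction

A JEPA world model predicts the embedding of the next observation from the current embedding and an action. Since a constant embedding predicts perfectly, a second term is needed. Current choices include covariance penalties (Bardes et al., 2022), uniformity (Wang & Isola, 2020), Gaussianity tests (Balestriero & LeCun, 2025; Maes et al., 2026) and entropy.

Liu et al. (2026) asked when such a model recovers individual causal variables. They study the negative log-likelihood minus $\lambda$ times the entropy, with $\lambda>1$, and propose a division of labor: the regularizer prevents loss of information, and variation across actions prevents mixing. In that account, different regularizers implement one principle.

Other guarantees also begin by fixing an objective (Klindt et al., 2026; Mikulasch & Zenke, 2026a,b). Several require the state distribution to match a target built into the regularizer. For an agent, however, the state distribution depends on its behavior, while the causal variables do not. This leads to our question:

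> Which prediction losses and which regularizers recover the causal state however the agent acts?

Our contributions are as follows.

- Sec. 2 defines a class of objectives containing regularized JEPAs and contrastive objectives with independent negatives.
- Sec. 3 shows that an identifying objective in this class must reproduce log-likelihood ratios, and that its optimal value must measure Shannon information.
- Sec. 4 gives a necessary and sufficient condition on the regularizer for likelihood predictors, a stability bound, and a counterpart for squared error and linear recovery. *We know of no earlier characterization of the JEPA objectives that identify causal states.*
- Sec. 5 applies these results to existing objectives. In particular, the objective of Liu et al. works under every sufficiently variable policy only at $\lambda=1$, and we give a repair for $\lambda>1$.

The sufficiency direction adapts known arguments. The necessity results are the new part.

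## 2 A Latent Variable Model and a General Class of JEPAs

### 2.1 Setup: Environments and Policies

We use the model of Liu et al. (2026). The state is $s_t\in\mathbb R^d$ with $d\ge2$, and its coordinates are independent given the context $\kappa=(s_{t-1},a_{t-1})$. The observation is $x_t=g(s_t)$, where $g$ is Borel and injective. The data are transitions of the stationary process generated by a policy. The *predictive information* is
$$I=I(s_t;s_{t-1},a_{t-1}).$$

Our main example is the **Gaussian environment**
$$s_t=F(s_{t-1})+u_{t-1}+\sigma_{t-1}\odot\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\mathrm{Id}).\tag{1}$$
The Borel map $F$, and hence the causal graph, is arbitrary and fixed. An action consists of $u\in\mathbb R^d$ and $\sigma\in(0,\infty)^d$. In every environment, the logged action also includes a seed $\tau\in(0,1]$ that does not enter the dynamics.

Write $m=F(s_{t-1})+u_{t-1}$, and call $(m_i/\sigma_i^2,\,1/\sigma_i^2)_{i\le d}$ the natural parameter. A policy in (1) is **admissible** if:

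- $\mathbb E|m|^2<\infty$, and $\sigma$ stays in a compact subset of $(0,\infty)^d$;
- the law of the natural parameter is not concentrated on an affine hyperplane of $\mathbb R^{2d}$.

The second condition is the action-variability assumption of Liu et al., pooled over previous states.

Our necessity results need only very simple policies. A **goal policy** draws $\tau$ uniformly and independently of the past, sets $J=\lceil n\tau\rceil$, and acts so that the next state has density $p_J$. The goals $p_j(s)=\prod_ip_{j,i}(s_i)$, $j=1,\dots,n$, are smooth positive product densities. In (1), the rule
$$u=m_J-F(s_{t-1}),\qquad \sigma=\sigma_J$$
realizes any tuple $\theta=(m_j,\sigma_j)_{j\le n}$ of Gaussian goals.

Such a tuple is **generic** if its natural parameters affinely span $\mathbb R^{2d}$ and, for each $i$, the $n$ planar points $(m_{j,i}/\sigma_{j,i}^2,\,1/\sigma_{j,i}^2)$ satisfy two conditions: no three are collinear, and different multisets of three indices give different sums. For $n\ge2d+1$, generic tuples form an open set of full measure. Their policies are admissible.

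### 2.2 A General Joint-Embedding Objective

Let $z_t=h(x_t)\in\mathbb R^d$. As $h$ ranges over Borel maps, so does $r=h\circ g$, and we call $r$ the encoder. A measurable predictor outputs $\eta_t=\phi(z_{t-1},a_{t-1})$ in a standard Borel space. Let $q$ and $\nu$ be the laws of $z_t$ and $\eta_t$. We consider all objectives
$$\mathcal L(r,\phi)=\mathbb E\,\ell(z_t,\eta_t)+R(q,\nu),\qquad \ell(z,\eta)=\sum_{i=1}^d\ell_i(z_i,\eta).\tag{2}$$
The $\ell_i$ are measurable, and $R$ is **any** function. Both take values in $(-\infty,\infty]$, so $R$ can encode hard constraints.

Let $\mathcal P_2$ be the set of laws with finite second moment. We minimize over *feasible* pairs: those with $q\in\mathcal P_2$, $R(q,\nu)<\infty$, and $\ell$ integrable under both the joint law and $q\otimes\nu$. We write $H$ for differential entropy, with $H(q)=-\infty$ if $q$ has no density.

Squared error, $\ell_1$, Huber, inner-product and factorized likelihood losses are all separable. Every regularizer listed in Sec. 1 is a function of $q$. A term that scores predictions against independent negatives is a function of $(q,\nu)$, so (2) also contains the practical A-JEPA loss of Liu et al.

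An encoder is **component-wise** if, almost everywhere,
$$r(s)=\big(r_1(s_{\pi(1)}),\dots,r_d(s_{\pi(d)})\big),$$
where $\pi$ is a permutation and each $r_i$ is injective off a null set. An objective **identifies** under a policy if it has a minimizer and every minimizing encoder is component-wise.

## 3 Necessity Analysis: Answering Which Loss

The first result concerns one goal policy and does not require Gaussian noise. For a fixed coordinate $i$, put
$$\omega_{jk}=p_{j,i}'\,p_{k,i}-p_{j,i}\,p_{k,i}'.$$
These functions always satisfy $p_{l,i}\omega_{jk}+p_{j,i}\omega_{kl}+p_{k,i}\omega_{lj}=0$. We assume that there are no other relations of this kind.

**Assumption 3.1.** There are $n\ge3$ goals. In each coordinate $i$, every real array with $A_{ljk}=-A_{lkj}$ and $\sum_{l,j,k}A_{ljk}\,p_{l,i}\,\omega_{jk}\equiv0$ is antisymmetric in all three indices.

Generic Gaussian goals satisfy this assumption, and any $n\ge3$ goals satisfy it after an arbitrarily small perturbation (Lemma C.1).

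Let $\nu_j$ be the law of the prediction given $J=j$. The loss assigned to state $s$ under goal $j$ is
$$\bar\ell_j(s)=\int\ell(r(s),\eta)\,\nu_j(d\eta).$$

**Theorem 3.2.** *Let a goal policy satisfy Assumption 3.1, and let $(r,\phi)$ minimize (2) with $r$ component-wise. Then there are $\beta\ge0$, a function $U$ and constants $c_j$ such that*
$$\bar\ell_j(s)=-\beta\log p_j(s)+U(s)+c_j\quad\text{a.e., for all }j.\tag{3}$$
*If $\beta=0$, then some minimizing encoder is not injective off any null set. Hence $\beta>0$ whenever the objective identifies.*

*Proof.* See Appendix C.

Comparing policies gives a global constraint. It is enough to vary the goals within an arbitrarily small box.

**Theorem 3.3.** *Let $\Theta\subseteq\mathbb R^d\times(0,\infty)^d$ be a nonempty open box. Suppose that, in environment (1), objective (2) identifies under every generic goal policy with goals in $\Theta$. Then there is one strictly decreasing, locally Lipschitz function $\Psi$ on an open interval such that, for all these policies,*
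$$\min\mathcal L=\Psi\big(I(s_t;s_{t-1},a_{t-1})\big).\tag{4}$$
*The constant in (3) is $\beta=-\Psi'(I)$ wherever this derivative exists. If minimizers can be chosen with a common $\beta$, then $\min\mathcal L=c-\beta I$ for a constant $c$.*

*Proof.* See Appendix D.

**Implication: Answering Which Loss.** Definition (2) mentions neither likelihood nor information, yet causal recovery forces both. By (3), loss differences between actions must reproduce log-likelihood ratios, at one temperature shared by all coordinates. No regularizer can compensate for a loss that cannot express these ratios. By (4), two policies with equal predictive information have equal optimal values, however different their state distributions are.

## 4 From Necessity to Characterization: Answering Which Regularizer

In this section the environment is (1), and $R=R(q)$ depends only on the embedding law. We first take the likelihood loss $\ell(z,\eta)=-\log\eta(z)$, with either predictor family of Liu et al. Each family has a set $\mathcal G$ of encoders for which it contains the true transition.

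| Predictor outputs | $\mathcal G$ |
|---|---|
| Gaussian densities with diagonal covariance | component-wise affine encoders |
| All product densities (Lebesgue-point versions) | all component-wise encoders |

**Theorem 4.1.** *Fix either family. Let $\Pi$ be any set of admissible policies that contains all generic goal policies. For an arbitrary $R:\mathcal P_2\to(-\infty,\infty]$, the following are equivalent.*

*(i) The objective identifies under every policy in $\Pi$.*

*(ii) There is $c\in\mathbb R$ such that*
$$R(q)\ge c-H(q)\quad\text{for all }q\in\mathcal P_2,\tag{5}$$
*and, for the state law $p$ of each policy in $\Pi$, both sides are finite and equal at $q=r_\#p$ for some $r\in\mathcal G$.*

*If the objective is only assumed to identify under generic goal policies in an open box, then $R+H$ still takes one constant value on the laws of all their minimizing embeddings.*

*Proof.* See Appendix E.

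Condition (ii) says that
$$R=-H+c+N,\qquad N\ge0,$$
where $N$ can be made zero, under every policy, by reparametrizing each state coordinate separately. For example, $N$ may require zero mean and unit variance in each coordinate.

The necessity of entropy persists when causal encoders are only nearly optimal.

**Proposition 4.2.** *Let $K$ be a compact convex set of Gaussian goal tuples of a fixed size. Suppose that, for each $\theta\in K$, some encoder in $\mathcal G$, paired with its true transition, is feasible and within $\varepsilon>0$ of $\inf\mathcal L$. Let $q_\theta$ be its embedding law. Then*
$$\big|(R+H)(q_\theta)-(R+H)(q_{\theta'})\big|\le\varepsilon+2\sqrt{C_K\varepsilon}\,|\theta-\theta'|,$$
*where $C_K$ depends only on $K$.*

*Proof.* See Appendix F.

The method also applies to the common setting of fixed noise, squared error and linear recovery. Set $\sigma=\mathbf 1$ in (1). In this setting, call goal means generic if they affinely span $\mathbb R^d$ and the sums $m_j+m_k$, $j<k$, are distinct.

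**Theorem 4.3.** *Let $\ell(z,\eta)=\frac12|z-\eta|^2$. Suppose that, for all generic tuples of $n\ge2d+1$ means in a nonempty open box, some invertible affine encoder $r(s)=Bs+b$ is minimizing. Then $B^\top B=\beta\,\mathrm{Id}$ for some $\beta>0$, and (4) holds. For almost every tuple, the learned law satisfies*
$$R(q)=\Psi(I)+\tfrac d2\Psi'(I),\qquad H(q)=I+\tfrac d2\log\big(-2\pi e\,\Psi'(I)\big).$$
*If $\beta$ is the same for all tuples, as in recovery up to rotation, then $R(q)=c-\beta H(q)$ at all these learned laws.*

*Proof.* See Appendix F.

**Implication: Answering Which Regularizer.** A likelihood JEPA leaves freedom to normalize individual coordinates and to penalize laws that it will not learn. On the laws that it does learn, its regularizer must be the negative joint entropy, up to a constant. Preventing collapse and preventing mixing are therefore not separate design problems.

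## 5 Consequences for Existing Objectives

**Corollary 5.1 (Losses).** *Under any generic Gaussian goal policy of Sec. 2.1, no regularizer $R(q,\nu)$ makes any of the following identify:*

*(a) squared error or an inner-product loss;*

*(b) the $\ell_1$ or Huber loss;*

*(c) the diagonal Gaussian likelihood with bounded embeddings.*

*In case (a), identification up to an invertible affine map is also impossible.*

**Corollary 5.2 (Regularizers).** *Consider identification under all admissible policies in (1).*

*(a) With all product densities as predictions and embeddings in $(0,1)^d$, the regularizer $-\lambda H$ achieves it if and only if $\lambda=1$. For every $\lambda\ge1$, it is achieved by*
$$R=-H(z_t)-(\lambda-1)\sum_iH(z_{t,i}).\tag{6}$$

*(b) With either likelihood family, it is achieved by no real-valued regularizer that is continuous in the Wasserstein metric $W_2$. Nor is it achieved by the expectation of any statistic of a fixed number of independent embeddings.*

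*Proofs.* See Appendix G.

Corollary 5.2(a) clarifies the scope of Theorem 3.3 of Liu et al. Their proof concerns minimizers that attain a lower bound, and for $\lambda>1$ they show that such embeddings are uniform on the cube. It therefore applies only when the state variables are marginally independent. Eq. (6) removes this restriction by placing the excess weight on the coordinate entropies.

## 6 Conclusion

We treated the JEPA objective as the unknown and required causal recovery across policies. For separable losses, this forces log-likelihood ratios and an optimal value determined by predictive information. For likelihood predictors and regularizers of the embedding law, it characterizes entropy regularization with unit weight, up to normalization.

# Appendix

## A Related Work

**Guarantees for given objectives.** Likelihood plus entropy is the information bound of Barber & Agakov (2003). Mikulasch & Zenke (2026a,b) prove recovery for predictive objectives of this kind, and Liu et al. (2026) treat component-wise recovery. These results build on Hyvärinen et al. (2019), Khemakhem et al. (2020) and Zimmermann et al. (2021). Step I of Appendix E follows the same line.

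**Converses and counterexamples.** The closest converse is that of Klindt et al. (2026). For alignment with whitening, they show that linear recovery singles out Gaussian latents within their class of worlds. They fix the objective and characterize the data; we vary the policy and characterize the objective. X. Zhang et al. (2026) and Nicollier et al. (2026) extend the positive theory when the target law matches the state law. Xu (2026) gives counterexamples for Gaussian regularization, and W. Zhang et al. (2026) show that a persistent background can defeat marginal constraints. Arnez & Gomez-Villa (2026) and Kappiyath et al. (2026) relate particular regularizers to entropy.

**Sources of the method.** Log-loss has been characterized by locality and propriety (Bernardo, 1979) and by data processing (Jiao et al., 2015). Our only axiom on the separable loss is recovery of the latent variables. Measure-preserving deformations are a classical obstruction in nonlinear ICA (Hyvärinen & Pajunen, 1999). That optimality among them gives a curl-free field is an idea from optimal transport (Brenier, 1991; Angenent et al., 2003). Appendix D is an envelope argument in the spirit of Milgrom & Segal (2002).

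## B Limitations

The results concern population optima over unrestricted encoders, and we report no experiments. Failure to identify includes nonexistence of a minimizer. An excluded objective may still work approximately, under special policies, or with help from the network architecture.

Class (2) does not cover stop-gradient training, inverse-dynamics terms, or nonseparable losses such as logistic contrastive learning. Theorem 3.2 allows general noise, whereas the other theorems use the fully actuated environment (1). The complete classification is proved only for the two likelihood families and for regularizers of $q$ alone.

## C Proof of Theorem 3.2

**Proof sketch.** A rearrangement of the state that preserves its law is invisible to $R$. Step I turns optimality under such rearrangements into a differential identity. Step II solves it using separability. Step III determines the sign of $\beta$.

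**Reduction.** Under a goal policy, write
$$p=\frac1n\sum_jp_j,\qquad w_j=\frac{p_j}{np}.$$
Thus $p$ is the state law, $w(s)$ is the posterior of $J$, and $I=I(J;s_t)$. Given $J$, the prediction is independent of $s_t$. Conversely, the seed lets a predictor realize any laws $\nu_1,\dots,\nu_n$. The problem is therefore to minimize
$$\sum_j\int\bar\ell_j\,w_j\,p\,ds+R\Big(r_\#p,\ \frac1n\sum_j\nu_j\Big)\tag{7}$$
over $(r,\nu_1,\dots,\nu_n)$. The joint law of $(z_t,\eta_t)$ is at most $n\,q\otimes\nu$. Hence feasibility depends only on $(q,\nu)$, and it implies $\bar\ell_j\in L^1(p)$.

**Lemma C.1.** *Generic Gaussian goals satisfy Assumption 3.1. Any $n\ge3$ goals can be perturbed arbitrarily little in total variation so that it holds.*

*Proof.* Fix a coordinate and drop its index. The scores $S_j=p_j'/p_j$ are affine functions, and $p_l\omega_{jk}=p_jp_kp_l(S_j-S_k)$. Gaussian densities with different natural parameters are linearly independent over polynomials, as their growth at $+\infty$ shows. Since triple sums are distinct, a relation splits according to the multiset $\{j,k,l\}$.

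The multiset $\{j,j,k\}$ gives $A_{jjk}=0$. Three distinct indices give
$$A_{ljk}(S_j-S_k)+A_{jkl}(S_k-S_l)+A_{klj}(S_l-S_j)=0.$$
By non-collinearity, the three coefficients are equal. So $A$ is totally antisymmetric.

In general, the assumption says that a fixed finite list of cubic expressions in the densities and their derivatives is linearly independent. Replace each factor $p_j$ by $(1-t)p_j+t\gamma_j$, where the Gaussians $\gamma_j$ satisfy the assumption. A suitable determinant of point evaluations is a polynomial in $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t>0$. ∎

**Lemma C.2 (Transfer).** *Let $(r,\nu_j)$ be feasible, have value $\mathcal L$, and satisfy (3) with some $\beta\in\mathbb R$. Consider another policy with $n$ goals, marked by primes, and a Borel map with $T_\#p'=p$. Under that policy, $(r\circ T,\nu_j)$ is feasible and has value*
$$\mathcal L'=\mathcal L+\beta\Big[I-I'+\mathbb E_{s\sim p'}\mathrm{KL}\big(w'(s)\,\|\,w(Ts)\big)\Big].\tag{8}$$
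*For $\beta=0$ this means $\mathcal L'=\mathcal L$.*

*Proof.* The laws $q$ and $\nu$ are unchanged, and so are feasibility and $R$. Rewrite (3) as $\bar\ell_j=-\beta\log w_j+\tilde U+c_j$. Each $\beta\log(p_k/p_j)$ lies in $L^1(p)$, and
$$0\le-\log w_j\le\log n+\max_k\log(p_k/p_j).$$
Hence $\beta\log w_j$ and $\tilde U$ lie in $L^1(p)$.

The terms $\tilde U$ and $c_J$ have the same expectations in both problems. For the remaining term,
$$\mathbb E[-\log w_J(s)]=\log n-I,$$
$$\mathbb E'[-\log w_J(Ts)]=\log n-I'+\mathbb E'\,\mathrm{KL}\big(w'(s)\,\|\,w(Ts)\big).$$
Subtracting gives (8). ∎

**Step I: A differential identity at every minimizer.** Fix $i\ne i'$ and $\varphi\in C_c^\infty(\mathbb R^d)$. The field
$$\xi=p^{-1}(\partial_{i'}\varphi\,e_i-\partial_i\varphi\,e_{i'})$$
is smooth, compactly supported, and satisfies $\operatorname{div}(p\xi)=0$. Its flow $T_t$ preserves $p$. Replacing $r$ by $r\circ T_t$ leaves $R$ unchanged and turns the first term of (7) into
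$$\sum_j\int\bar\ell_j(s)\,w_j(T_{-t}s)\,p(s)\,ds.$$
This is differentiable in $t$, because only the smooth factor moves. Its derivative at zero must vanish:
$$\sum_j\int\bar\ell_j\,(\partial_iw_j\,\partial_{i'}\varphi-\partial_{i'}w_j\,\partial_i\varphi)\,ds=0.$$
Thus $\sum_j(\partial_i\bar\ell_j\,\partial_{i'}w_j-\partial_{i'}\bar\ell_j\,\partial_iw_j)=0$ as distributions.

Put $\Delta_{jk}=\bar\ell_j-\bar\ell_k$. Substitute $\partial_iw_j=\sum_kw_jw_k\,\partial_i\log(p_j/p_k)$ and multiply by $(np)^2$ to obtain
$$\sum_{j<k}p_jp_k\Big[\partial_i\Delta_{jk}\;\partial_{i'}\log\frac{p_j}{p_k}-\partial_{i'}\Delta_{jk}\;\partial_i\log\frac{p_j}{p_k}\Big]=0.\tag{9}$$

**Step II: Solving the identity.** Since $r$ is component-wise and $\ell$ is separable, the mixed distributional derivatives of $\ell(r(\cdot),\eta)$ vanish for $\nu$-almost every $\eta$. By Fubini's theorem,
$$\partial_i\partial_{i'}\Delta_{jk}=0\qquad(i\ne i').\tag{10}$$
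This is our only use of the form of $r$. It says that $\partial_i\Delta_{jk}$ is a distribution in $s_i$ alone. Define
$$y^i_{jk}=p_{j,i}\,p_{k,i}\,\partial_i\Delta_{jk},$$
and write $\omega^i_{jk}$ for the function $\omega_{jk}$ of coordinate $i$.

Test (9) against a nonnegative, nonzero bump in the variables other than $s_i,s_{i'}$. This gives constants $b_{jk}>0$, equal to one if $d=2$, with
$$\sum_{j<k}b_{jk}\big(y^i_{jk}\otimes\omega^{i'}_{jk}-\omega^i_{jk}\otimes y^{i'}_{jk}\big)=0.\tag{11}$$

In each coordinate, the functions $\omega_{jk}$, $j<k$, are linearly independent. Indeed, multiplying a relation by the first density gives an array supported on $l=1$, and a totally antisymmetric array with that support is zero. We can therefore test (11) in $s_{i'}$ against functions dual to the $\omega^{i'}_{jk}$. It follows that
$$y^i_{jk}=\sum_{j',k'}Y^{jk}_{j'k'}\,\omega^i_{j'k'}$$
for antisymmetric matrices $Y^{jk}$.

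For distinct $j,k,l$, the identity $\Delta_{jk}+\Delta_{kl}+\Delta_{lj}=0$ gives
$$p_{l,i}\,y^i_{jk}+p_{j,i}\,y^i_{kl}+p_{k,i}\,y^i_{lj}=0.$$
Let $A$ have slices $Y^{jk},Y^{kl},Y^{lj}$ at first indices $l,j,k$, respectively, and zero slices elsewhere. By Assumption 3.1, $A$ is totally antisymmetric. Its entries therefore vanish unless their indices are a permutation of $(j,k,l)$, and $A_{ljk}=A_{jkl}=A_{klj}$.

So $y^i=-\beta_i\omega^i$ on the three pairs of this triple, with one constant $\beta_i$. Triples sharing a pair have the same constant, so $\beta_i$ depends only on $i$. Now (11) reads
$$(\beta_i-\beta_{i'})\sum_{j<k}b_{jk}\,\omega^i_{jk}\otimes\omega^{i'}_{jk}=0.$$
Linear independence gives $\beta_i=\beta_{i'}=:\beta$. Hence $\Delta_{jk}+\beta\log(p_j/p_k)$ has zero gradient, which proves (3).

**Step III: The sign of $\beta$.** Modulo null sets, $(\mathbb R^d,p)$ is isomorphic to the unit interval. Let $T$ correspond to $x\mapsto2x\bmod1$. It preserves $p$, is ergodic, and is not injective off any null set.

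Since $w$ is nonconstant, ergodicity gives $w\circ T\ne w$ with positive probability. Apply (8) with the same policy on both sides. The bracket is positive, so minimality gives $\beta\ge0$. If $\beta=0$, then $r\circ T$ is also a minimizing encoder. ∎

## D Proof of Theorem 3.3

**Proof sketch.** Lemma C.2 transports a minimizer to nearby policies, with an error of second order. Step I bounds the temperatures locally. Step II sums the resulting inequalities along paths. Step III joins any two policies by a path of monotone information.

Let $\mathcal V(\theta)$ be the infimum of (7), and $I(\theta)$ the predictive information. Repeating a whole tuple $k$ times changes neither quantity, since the laws $\nu_j$ assigned to copies of a goal can be averaged.

**Lemma D.1.** *Let $K$ be a compact convex set of Gaussian tuples of size $n$. There is $C_K$ such that, for all $\theta,\theta'\in K$, some $T$ with $T_\#p'=p$ makes the expected KL term in (8) at most $C_K|\theta-\theta'|^2$.*

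*Proof.* Put $\delta=|\theta-\theta'|$. Along the segment from $\theta'$ to $\theta$, the mixture satisfies the continuity equation with velocity
$$\xi(s)=\sum_jw_j(s)\Big[\dot m_j+\frac{\dot\sigma_j}{\sigma_j}\odot(s-m_j)\Big].$$
This field is smooth and bounded by $C\delta(1+|s|)$. Its time-one flow $T$ exists and pushes $p'$ to $p$. Grönwall's inequality gives $|Ts-s|\le C\delta(1+|s|)$, and hence
$$\max_j|\log p_j'(s)-\log p_j(Ts)|\le C\delta(1+|s|)^2.$$
By Taylor's formula for log-sum-exp, the KL divergence between two softmax vectors is at most half the squared maximum difference of their logits. Fourth moments are bounded on $K$, so integration finishes the proof. ∎

We prove a slightly more general statement, which is also used in Appendix F. Let $\Theta$ be an open box, or an open box of means times $\{\mathbf 1\}$. Assume that, for each $n\ge2d+1$, a dense set of tuples in $\Theta^n$ have $I>0$ and have a minimizer satisfying (3) with $\beta(\theta)>0$. We show that the conclusions of Theorem 3.3 hold on these tuples. In the setting of that theorem, the hypothesis follows from Theorem 3.2 and Lemma C.1.

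Let $\mathcal S$ consist of these tuples and their repetitions. For $\theta,\theta'\in\mathcal S\cap K$, Lemmas C.2 and D.1 give
$$\mathcal V(\theta')-\mathcal V(\theta)\le\beta(\theta)\big[I(\theta)-I(\theta')+C_K|\theta-\theta'|^2\big].\tag{12}$$

We also need a way to lower information. Fix $(m_0,\sigma_0)\in\Theta$, and apply to every goal the map
$$D_\rho(m,\sigma)=\Big(m_0+\sqrt\rho\,(m-m_0),\ \sqrt{\sigma_0^2+\rho(\sigma^2-\sigma_0^2)}\Big).$$
A given tuple stays in $\Theta^n$ for $0<\rho\le1$ and for $\rho$ slightly above one. Also, $D_\rho D_{\rho'}=D_{\rho\rho'}$.

For $\rho\le1$, the new state is an affine image of $s+\sqrt t\,\sigma_0\odot\epsilon'$, where $t=1/\rho-1$ and $\epsilon'$ is fresh Gaussian noise. The function $I$ is $C^1$ by dominated convergence. The heat equation and integration by parts give de Bruijn's identity
$$\frac{dI}{dt}=-\tfrac12\,\mathbb E\,|\sigma_0\odot\nabla\log w_J|^2,$$
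with $w$ the posterior at noise level $t$. This is negative whenever $I>0$. Consequently, on $\{I>0\}$,
$$\partial_\rho I(D_\rho\theta)>0,\qquad \nabla I\ne0,\qquad\lim_{\rho\to0}I(D_\rho\theta)=0.\tag{13}$$

**Step I: Local bounds on $\beta$.** Add (12) to the same inequality with $\theta,\theta'$ exchanged. With $\delta=|\theta-\theta'|$, this gives
$$\beta(\theta)\big[I(\theta')-I(\theta)-C_K\delta^2\big]\le\beta(\theta')\big[I(\theta')-I(\theta)+C_K\delta^2\big].$$

Fix $\theta_0$ with $I(\theta_0)>0$, and let $K$ be a small closed ball around it. Since $\nabla I(\theta_0)\ne0$ and $\mathcal S$ is dense, some $\theta'\in\mathcal S\cap K$ makes the left bracket positive at $\theta=\theta_0$. Holding $\theta'$ fixed bounds $\beta$ above near $\theta_0$. Exchanging the roles, with a fixed point of lower information, bounds $\beta$ away from zero there.

By (12), $\mathcal V|_{\mathcal S}$ therefore extends to a locally Lipschitz function $\bar{\mathcal V}$ on $\{I>0\}\subseteq\Theta^n$. By continuity, the extensions are consistent under repetition.

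**Step II: Summation along paths.** Let $\gamma$ be a Lipschitz path in $\{I>0\}$ along which $I$ is nondecreasing. Near its image, $0<\beta_-\le\beta\le\beta_+$ for some constants. Choose $\theta_k\in\mathcal S$ within $M^{-2}$ of $\gamma(k/M)$, for $0\le k\le M$. Then (12) gives
$$\mathcal V(\theta_{k+1})-\mathcal V(\theta_k)\le-\beta_-\big[I(\gamma(\tfrac{k+1}M))-I(\gamma(\tfrac kM))\big]+O(M^{-2}).$$
Summing and letting $M\to\infty$,
$$\bar{\mathcal V}(\gamma(1))-\bar{\mathcal V}(\gamma(0))\le-\beta_-\big[I(\gamma(1))-I(\gamma(0))\big].\tag{14}$$

If $\beta$ is constant, the same summation applies to $\mathcal V+\beta I$ along any segment, in either direction. After repeating tuples to a common size, it shows that $\mathcal V+\beta I$ is constant on $\mathcal S$. This is the last assertion of the theorem.

**Step III: Joining policies.** Suppose $0<\iota=I(\theta)<I(\theta')$. By repetition, assume the tuples have equal size. Put $\theta^+=D_\rho\theta$ with $\rho$ slightly above one, so that $I(\theta^+)>\iota$.

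Start with $k$ copies of $\theta^+$, and move them to $\theta'$ along segments, one copy at a time. By concavity of entropy, the information of a concatenation is at least the average information of its blocks. Throughout this path, for $k$ large,
$$I\ge\frac{k-1}{k}\min\{I(\theta^+),I(\theta')\}>\iota.$$

Apply to each point the unique $D_\rho$, $\rho<1$, that lowers its information to $\iota$. By (13) and the implicit function theorem, the resulting path is Lipschitz. It starts at $k$ copies of $\theta$ and ends at $k$ copies of some $D_{\rho'}\theta'$. Continue it by raising $\rho'$ to one. Then (14) gives $\bar{\mathcal V}(\theta')<\bar{\mathcal V}(\theta)$.

If $I(\theta)=I(\theta')>0$, raise the information of either tuple slightly and pass to the limit. This gives both inequalities, so $\bar{\mathcal V}(\theta)=\bar{\mathcal V}(\theta')$. Hence $\bar{\mathcal V}=\Psi\circ I$ with $\Psi$ strictly decreasing.

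By (13), the domain of $\Psi$ is an open interval, and $I$ is a $C^1$ coordinate on each curve $\rho\mapsto D_\rho\theta$. So $\Psi$ is locally Lipschitz. Along the curve through $\theta\in\mathcal S$, (12) extends by continuity to
$$\Psi(I+t)-\Psi(I)\le-\beta(\theta)\,t+O(t^2)$$
for both signs of $t$. Thus $\Psi'(I)=-\beta(\theta)$ wherever the derivative exists. ∎

## E Proof of Theorem 4.1

We use three standard facts about laws in $\mathcal P_2$.

- **(F1)** If $p$ has a density, some Borel $T$ satisfies $T_\#p=q$ and $\mathbb E_p|Ts-s|^2=W_2^2(p,q)$. If $q$ also has a density, $T$ is injective off a $p$-null set (Brenier, 1991; Ambrosio et al., 2008).
- **(F2)** $H(q)$ is the infimum of $\mathbb E_q[-\log\eta]$ over densities $\eta\propto e^{f(z)-|z|^2/2}$ with $f$ bounded and continuous. Hence $H$ is upper semicontinuous in $W_2$. Mutual information is lower semicontinuous under weak convergence of joint laws. These follow from the Donsker–Varadhan formula (Dupuis & Ellis, 1997).
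- **(F3)** If $H(q)$ is finite and $q^t=q*\mathcal N(0,t^2\mathrm{Id})$, then $W_2^2(q,q^t)\le\frac{t^2}2\,(H(q^t)-H(q))$. This is the energy estimate for the heat flow (Ambrosio et al., 2008).

We also use an elementary bound. Let $s=m_J+\sigma_J\odot\epsilon$, and let $\tilde s$ be any coupled random vector with $\mathbb E|(\tilde s-s)/\sigma_J|^2\le\delta^2$. Expanding the square and applying Cauchy–Schwarz gives
$$\mathbb E[\log p_J(s)-\log p_J(\tilde s)]\le\sqrt d\,\delta+\delta^2/2.\tag{15}$$

**Step I: The lower bound and its equality case.** Assume (5), and fix an admissible policy with state law $p$. Any feasible pair has $H(q)$ finite. Write $\eta_\kappa$ for its prediction, $z=r(s)$, and
$$\Lambda=\frac{\eta_\kappa(z)}{q(z)}\cdot\frac{p(s)}{p(s\mid\kappa)}.$$
Then $\mathbb E\Lambda=\mathbb E\int_{q>0}\eta_\kappa\le1$. By Jensen's inequality,
$$\mathcal L+I=\mathbb E[-\log\Lambda]+(R+H)(q)\ge c.\tag{16}$$
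Equality holds exactly when $\Lambda=1$ almost surely and $(R+H)(q)=c$.

We claim that equality implies $r\in\mathcal G$. Choose contexts $\kappa_0,\dots,\kappa_{2d}$ with affinely independent natural parameters, at each of which $\Lambda=1$ for almost every $s$. Then
$$\log\frac{p(s\mid\kappa_l)}{p(s\mid\kappa_0)}=\log\frac{\eta_{\kappa_l}(z)}{\eta_{\kappa_0}(z)},\qquad l=1,\dots,2d.$$
Solving this linear system gives, for each $i$, functions $f_k,\tilde f_k$ with
$$s_i=\sum_kf_k(z_k),\qquad s_i^2=\sum_k\tilde f_k(z_k)\quad\text{a.e.}$$

Work conditionally on $\kappa_0$. Since $\Lambda=1$, the law of $z$ is $\eta_{\kappa_0}$, so its coordinates are independent and nonconstant. Take a mixed difference of $(\sum_kf_k)^2=\sum_k\tilde f_k$ in coordinates $k\ne l$, using an independent copy $z'$. This gives
$$(f_k(z_k)-f_k(z_k'))\,(f_l(z_l)-f_l(z_l'))=0\quad\text{a.s.}$$
The factors are independent, so at most one $f_k$ is nonconstant. Thus $s_i$ is a function of one coordinate $z_{k(i)}$.

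An unused coordinate of $z$ would be a function of the other coordinates and independent of them, hence constant. So $i\mapsto k(i)$ is a permutation. Now $(z_{k(i)},s_i)$ is independent of the other state coordinates, while $z_{k(i)}$ is a function of $s$. It is therefore a function of $s_i$ alone, and $r$ is component-wise.

For Gaussian predictions, the $f_k,\tilde f_k$ are quadratic. Comparing dimensions gives
$$\operatorname{span}\{1,s_i,s_i^2\}=\operatorname{span}\{1,z_{k(i)},z_{k(i)}^2\}.\tag{17}$$
Both $z_{k(i)}$ and its square are then polynomials of degree at most two in $s_i$, so $z_{k(i)}$ is affine. This proves the claim.

Under (ii), take the stated $r\in\mathcal G$. The predictor can recover $\kappa$ and output the true transition. Its loss is
$$-\log p(s\mid\kappa)+\log p(s)-\log q(r(s)).\tag{18}$$
This pair is feasible by admissibility, and it attains (16). Hence (ii) implies (i).

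**Step II: The value under goal policies.** Assume identification under generic goal policies in a box, and let $r$ be a minimizing encoder for one of them. Put $q_j=r_\#p_j$.

For Gaussian predictions, (3) with $\beta>0$ gives (17), so $r$ is affine and each $q_j$ is a diagonal Gaussian. For general product predictions, each $q_j$ is a product law. Its entropy is finite, since otherwise (F2), applied in each coordinate, would make the objective unbounded below.

In both cases, predicting $q_j$ under goal $j$ is feasible. It is optimal by Gibbs' inequality. Its loss has the form (18), so it satisfies (3) with $\beta=1$, and its value is $(R+H)(q)-I$. Theorem 3.3 now gives a constant $c$ with
$$\mathcal V(\theta)=c-I(\theta),\qquad (R+H)(q)=c\tag{19}$$
for all these policies. This proves the last assertion of the theorem.

From now on assume (i), so that (19) holds for all generic tuples.

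**Step III: The inequality for every law.** Let $q\in\mathcal P_2$ have $R(q)<\infty$, and fix $t>0$. Choose generic tuples whose empirical laws of means converge to $q$ in $W_2$ and whose standard deviations converge uniformly to $t$. Their state laws $p^{(n)}$ converge to $q^t$ in $W_2$.

As a competitor, use the optimal transport $T$ from $p^{(n)}$ to $q$ as encoder, and predict $p_J$. By (19) and $I=H(p^{(n)})+\mathbb E\log p_J(s)$,
$$c\le R(q)+H(p^{(n)})+\mathbb E[\log p_J(s)-\log p_J(Ts)].$$
Pass to the limit using (15) and (F2):
$$c\le R(q)+H(q^t)+\sqrt d\,\delta_t+\delta_t^2/2,\qquad \delta_t=\frac{W_2(q,q^t)}t\le\sqrt d.$$

Also $\limsup_{t\to0}H(q^t)\le H(q)$ by (F2). Since $\delta_t$ is bounded, $H(q)$ must be finite. Then (F3) gives $\delta_t\to0$, and $c\le R(q)+H(q)$. This proves (5).

**Step IV: Equality under every policy in $\Pi$.** Fix such a policy, with $s=m+\sigma\odot\epsilon\sim p$. Its context law is nonatomic, because $s_{t-1}$ has a density. We can therefore partition the contexts into $n$ cells of equal probability, with label $J$, and choose generic tuples $\theta_n$ such that
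$$\mathbb E|(m_J,\sigma_J)-(m,\sigma)|^2\to0.$$
To do so, approximate by a simple function, cut its level sets into cells of mass $1/n$, group the remainders, and perturb the values. The standard deviations can be kept bounded away from zero.

Put $s^{(n)}=m_J+\sigma_J\odot\epsilon$, with law $p^{(n)}$. Let $T_n$ be the optimal transport from $p$ to $p^{(n)}$. Then $s^{(n)}\to s$ and $T_ns\to s$ in $L^2$.

Let $(r_n,q_j)$ be the minimizer of Step II for $\theta_n$. The encoder $r_n\circ T_n$ is injective off a null set. Its predictor can thus recover the context, compute $J$, and output $q_J$.

Since $T_ns$ has law $p^{(n)}$, the regularizer and the expectations of the last two terms of (18) are the same as under $\theta_n$. By (15), this competitor has value
$$\mathcal V(\theta_n)+\mathbb E[\log p_J(s^{(n)})-\log p_J(T_ns)]\le c-I(\theta_n)+o(1).$$
Applying (F2) to the joint laws of $((m_J,\sigma_J),s^{(n)})$ gives $\liminf I(\theta_n)\ge I$. Hence $\inf\mathcal L\le c-I$.

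A minimizer exists by (i), and it must attain (16). By Step I, its encoder lies in $\mathcal G$ and its law satisfies $R+H=c$. This proves (ii). ∎

## F Proofs of Proposition 4.2 and Theorem 4.3

**Proposition 4.2.** Put $N_\theta=(R+H)(q_\theta)$. By (18), the given pair has value $N_\theta-I(\theta)$ and satisfies (3) with $\beta=1$. Transfer it to $\theta'$ by Lemmas C.2 and D.1, and compare it with the $\varepsilon$-optimal pair there. This gives
$$N_{\theta'}\le N_\theta+\varepsilon+C_K|\theta-\theta'|^2.$$
Split a segment of length $\delta>0$ into $k=\lceil\delta\sqrt{C_K/\varepsilon}\rceil$ equal pieces. The total increase is at most
$$k\varepsilon+C_K\delta^2/k\le\varepsilon+2\delta\sqrt{C_K\varepsilon}.$$
The reverse direction is identical. ∎

**Theorem 4.3.** The optimal prediction under goal $j$ is $Bm_j+b$. With $Q=B^\top B$,
$$\bar\ell_j(s)=\tfrac12(s-m_j)^\top Q(s-m_j).$$
Identity (9) holds at every minimizer, and here it reads
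$$\sum_{j<k}p_jp_k\;\big(Q(m_j-m_k)\big)\wedge(m_j-m_k)=0.$$
The functions $p_jp_k$ are linearly independent because the pair sums are distinct. So every difference $m_j-m_k$ is an eigenvector of $Q$.

Taking $d+1$ affinely independent means gives a basis of eigenvectors whose pairwise differences are also eigenvectors. Their eigenvalues must coincide. Hence $Q=\beta\,\mathrm{Id}$ with $\beta>0$, and (3) holds.

The general statement in Appendix D now gives (4). Direct computation gives
$$\min\mathcal L=\beta d/2+R(q),\qquad H(q)=I+\tfrac d2\log(2\pi e\beta).$$
The function $\Psi$ is differentiable almost everywhere, and $\nabla I\ne0$. Thus $\beta=-\Psi'(I)$ for almost every tuple, which gives the two stated formulas. If $\beta$ is constant, so is $\min\mathcal L+\beta I$, and hence so is $R(q)+\beta H(q)$. ∎

## G Proofs of Corollaries 5.1 and 5.2

**Corollary 5.1.** Identification would give (3) with $\beta>0$. In each coordinate, the log-ratios of generic Gaussian goals are unbounded and span a two-dimensional space modulo constants.

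In (a), the differences $\Delta_{jk}$ are affine in $z$, so they span at most one dimension per coordinate modulo constants. In (b), they are bounded by a constant times $\mathbb E|\eta-\eta'|$, where $\eta\sim\nu_j$ and $\eta'\sim\nu_k$; this is finite by feasibility. In (c), they are quadratic polynomials in a bounded vector. Each case is a contradiction.

Finally, suppose that an affine encoder minimizes in (a). Then $\Delta_{jk}$ is affine in $s$, so (10) holds and Appendix C applies. The log-ratios are not all affine, so $\beta=0$. A non-injective minimizer therefore exists as well. ∎

**Corollary 5.2(a).** If $\lambda<1$, then $R+H=(1-\lambda)H$ is unbounded below, which violates (5). If $\lambda>1$, its minimum is attained only by the uniform law. Condition (ii) would then force independent state coordinates. This fails for generic goals, since $\sum_jp_{j,1}\otimes p_{j,2}$ has rank $n>1$.

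For (6), which includes the case $\lambda=1$,
$$R+H=-(\lambda-1)\sum_iH(z_i)\ge0.$$
Apply to each state coordinate its own distribution function. The resulting law has uniform marginals and finite entropy $H(s)-\sum_iH(s_i)$. So (ii) holds with $c=0$.

**Corollary 5.2(b).** Suppose (ii) holds, and choose $q$ with $(R+H)(q)=c$. Let $q_k$ be $q$ conditioned on the event $E_k$ that $\lfloor kz_1\rfloor$ is even.

Since $q$ has a density, $\int_{E_k}f\,dq\to\frac12\int f\,dq$ for every $f\in L^1(q)$. Thus $dq_k/dq$ is eventually bounded, and $\int f\,dq_k\to\int f\,dq$. The same convergence holds for finite powers of these measures, because sums of product functions are dense in $L^1$.

Hence $q_k\to q$ in $W_2$, and every batch statistic integrable under $q$ converges in expectation. In both cases $R(q_k)\to R(q)$. However,
$$H(q_k)=-\int\log q\,dq_k+\log q(E_k)\longrightarrow H(q)-\log2.$$
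This contradicts (5) for large $k$. ∎
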